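# A SHORT PROOF OF CONVERGENCE TO COMMON MINIMIZERS AND COMMON FIXED POINTS IN HADAMARD MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Wang, Zhao and Tang proposed an algorithm for finitely many proper, convex, lower semi-continuous functions and finitely many demiclosed demicontractive mappings on a closed convex subset of a finite dimensional Hadamard manifold. Their theorem says that the iterates converge to a common minimizer and fixed point, provided that one exists, the proximal parameters stay away from 0, and the averaging parameters stay away from 0 and 1. We give a short proof of the whole theorem. Along a subsequence, all the points computed in one iteration converge to points of a closed ball. The last limit lies on the boundary sphere, and this forces all the limits to coincide and to solve the problem.

**Keywords.** Demicontractive mapping; Fejér monotonicity; Hadamard manifold; Proximal point algorithm; Strict convexity.

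## 1. Introduction

The proximal point algorithm goes back to Martinet [13] and Rockafellar [14]. Ferreira and Oliveira [9] carried it over to Hadamard manifolds, and Bačák [2] to complete CAT(0) spaces. For common fixed points, Kuhfittig [12] introduced in 1981 an iteration built from nested averages of finitely many nonexpansive mappings.

In 2018, Khan and Maqbool [11] studied one resolvent followed by successive averaging steps for uniformly continuous mappings in Hadamard spaces. Products of strongly quasinonexpansive mappings were treated by Cegielski, Reich and Zalas [5] in Hilbert spaces, and by Worapitpong et al. [15] in Hadamard spaces. These analyses first show that certain residuals tend to zero along the whole sequence, and then examine the cluster points.

In 2022, Chang, Wang, Zhao and Tang [6] combined a product of resolvents with nested averages in order to find a point of

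$$\Omega:=\bigcap_{i=1}^m \arg\min_{y\in C} f_i(y)\ \cap\ \bigcap_{i=1}^m Fix(T_i),$$

where the $f_i$ are convex functions and the $T_i$ are demicontractive mappings. Their proof, the only one known to us, also begins with the residuals. It uses firm nonexpansiveness of the resolvents and unrolls weighted estimates through the $m$ nested averages. It then compares resolvents with different parameters and determines the fixed point set of their product.

The purpose of this article is to prove their theorem (Theorem 3.1 below) without these steps. We take limits first, so that only a finite configuration of points in a ball remains to be studied. We then read the iteration backwards from its last point, which lies on the boundary sphere. Apart from basic properties of geodesics, the only facts we quote are the compactness of closed balls and the inequality (2.2) expressing non-positive curvature.

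The ingredients are classical. Strict convexity is the usual means of showing that a fixed point of a nested average is a common fixed point [12]. Cluster point arguments of the kind used here were applied to continuous mappings by Edelstein [7] and by Elsner, Koltracht and Neumann [8], and a related squeezing of distances appears in [11]. Identifying minimizers through the resolvent inequality and lower semi-continuity follows [2]. Our contribution is to apply the strict convexity argument to the limits of all the intermediate points at once. In this form it needs no continuity of the $T_i$, no convergence of the parameters, and no limiting operator.

## 2. Preliminaries

Let $M$ be a finite dimensional Hadamard manifold, that is, a complete simply connected Riemannian manifold of non-positive sectional curvature, with distance $d$. Closed bounded subsets of $M$ are compact by the Hopf–Rinow theorem. We write

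$$[x,y]_t:=\exp_x\big(t\exp_x^{-1}y\big),\qquad t\in[0,1],$$

for the unique geodesic from $x$ to $y$. For all $x,y,p\in M$ and $t\in[0,1]$,

$$d(x,[x,y]_t)=t\,d(x,y), \tag{2.1}$$

$$d^2([x,y]_t,p)\le(1-t)\,d^2(x,p)+t\,d^2(y,p)-t(1-t)\,d^2(x,y). \tag{2.2}$$

Inequality (2.2) is the standard CAT(0) inequality; see [3, Chapter 1] and [4, Chapter II.1]. It shows in particular that closed balls are geodesic convex.

Let $C\subset M$ be nonempty, closed and geodesic convex. A mapping $T:C\to C$ is *$k$-demicontractive*, where $0\le k<1$, if its fixed point set $Fix(T)$ is nonempty and

$$d^2(Tx,p)\le d^2(x,p)+k\,d^2(x,Tx),\qquad x\in C,\ p\in Fix(T).$$

It is *demiclosed at zero* if $v_n\to v$ in $C$ and $d(v_n,Tv_n)\to0$ imply $Tv=v$.

A function $f:C\to(-\infty,\infty]$ is *geodesic convex* if $f([x,y]_t)\le(1-t)f(x)+tf(y)$ for all $x,y\in C$ and $t\in(0,1)$. Suppose that $f$ is also proper and lower semi-continuous, and has a minimizer. For $\mu>0$ and $x\in C$, the *resolvent* $J^f_\mu x$ is the minimizer over $C$ of

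$$g:=2\mu f+d^2(\cdot,x).$$

This minimizer exists because the sublevel sets of $g$ are closed and bounded, and it is unique because (2.2) makes $g$ strictly convex on its domain.

The following two estimates are known. For (i), see [10] in Hilbert spaces and [6, Lemma 2.7] in the present setting; for (ii), see [1, 2]. We prove both.

**Lemma 2.1.** *Let $x\in C$.*

*(i) If $T:C\to C$ is $k$-demicontractive, $k\le\delta<1$ and $p\in Fix(T)$, then*

$$d([x,Tx]_{1-\delta},p)\le d(x,p).$$

*(ii) If $f$ is as above, $p$ is a minimizer of $f$ and $z=J^f_\mu x$, then*

$$d^2(z,p)+d^2(z,x)+2\mu\big(f(z)-f(p)\big)\le d^2(x,p).$$

*In particular, $d(z,p)\le d(x,p)$.*

*Proof.* (i) By (2.2) and demicontractivity,

$$d^2([x,Tx]_{1-\delta},p)\le d^2(x,p)+(1-\delta)(k-\delta)\,d^2(x,Tx)\le d^2(x,p).$$

(ii) For $0<t<1$, the minimality of $z$, the convexity of $f$ and (2.2) give

$$g(z)\le g([z,p]_t)\le(1-t)g(z)+t\,g(p)-t(1-t)\,d^2(z,p).$$

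Since $g(z)\le g(p)<\infty$, it follows that $g(z)+(1-t)\,d^2(z,p)\le g(p)$. Let $t\to0$. □

## 3. Main Results

The standing assumptions of this section are those of [6], except that the functions may take the value $+\infty$.

(1) $C$ is a nonempty, closed, geodesic convex subset of a finite dimensional Hadamard manifold $M$.

(2) The functions $f_1,\dots,f_m:C\to(-\infty,\infty]$ are proper, geodesic convex and lower semi-continuous, and $\lambda_n\ge\lambda>0$ for all $n$.

(3) The mappings $T_1,\dots,T_m:C\to C$ are $k$-demicontractive and demiclosed at zero, and $K_ix:=[x,T_ix]_{1-\delta}$, where $0\le k\le\delta<1$.

**Theorem 3.1** ([6, Theorem 3.1]). *Assume (1)–(3) and $\Omega\ne\emptyset$. Given $x_0\in C$, define for $n\ge0$*

$$\begin{cases}
u_n=y_{n,0}=J^{f_m}_{\lambda_n}\circ\cdots\circ J^{f_1}_{\lambda_n}(x_n),\\
y_{n,i}=[u_n,\,K_i\,y_{n,i-1}]_{\beta_{n,i}},\qquad i=1,\dots,m-1,\\
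x_{n+1}=[u_n,\,K_m\,y_{n,m-1}]_{\alpha_n},
\end{cases} \tag{3.1}$$

*where all $\alpha_n$ and $\beta_{n,i}$ belong to a fixed interval $[a,b]\subset(0,1)$. Then $\{x_n\}$ converges to a point of $\Omega$.*

*Proof.* Put $z_{n,0}=x_n$, $y_{n,m}=x_{n+1}$ and $\beta_{n,m}=\alpha_n$. The points computed in the $n$th iteration are

$$z_{n,i}:=J^{f_i}_{\lambda_n}z_{n,i-1},\qquad w_{n,i}:=K_i\,y_{n,i-1},\qquad y_{n,i}=[u_n,w_{n,i}]_{\beta_{n,i}}\qquad(1\le i\le m),$$

with $z_{n,m}=u_n=y_{n,0}$.

**(I) Pass to the limit inside a ball.**

Fix $p\in\Omega$ and put $r_n=d(x_n,p)$. The ball $\{x\in C:d(x,p)\le r_n\}$ is geodesic convex, and by Lemma 2.1 the resolvents and the $K_i$ map it into itself. It contains $x_n$, so it contains every $z_{n,i}$, $w_{n,i}$ and $y_{n,i}$. In particular,

$$d(x_{n+1},p)\le d(x_n,p)\qquad\text{for all } n\ge0 \text{ and } p\in\Omega. \tag{3.2}$$

Let $r=\lim r_n$. By compactness there is one subsequence of indices $n$ along which all the $z_{n,i}$, $w_{n,i}$, $y_{n,i}$ converge, say to $z_i,w_i,y_i\in C$. Limits in (II) and (III) are taken along this subsequence. Write $u=z_m=y_0$. All these points are within distance $r$ of $p$, and

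$$d(y_m,p)=\lim r_{n+1}=r.$$

**(II) The point $u$ is fixed by every $T_i$.**

Suppose that $d(y_i,p)=r$ for some $i\ge1$. By (2.2),

$$d^2(y_{n,i},p)+a(1-b)\,d^2(u_n,w_{n,i})\le r_n^2 .$$

In the limit this gives $w_i=u$, and then $y_i=u$ by (2.1). Hence, by Lemma 2.1(i),

$$r=d(w_i,p)\le d(y_{i-1},p)\le r,$$

so the supposition also holds for $i-1$. Descending from $i=m$, we find that every $y_i$ and $w_i$ equals $u$, and that $d(u,p)=r$. Thus, for $1\le i\le m$, we have $y_{n,i-1}\to u$ and, by (2.1),

$$(1-\delta)\,d(y_{n,i-1},T_i\,y_{n,i-1})=d(y_{n,i-1},w_{n,i})\to0 .$$

Demiclosedness gives $T_iu=u$.

**(III) The point $u$ minimizes every $f_i$, and $x_n\to u$.**

Suppose that $z_i=u$ for some $i\ge1$. Since $\lambda_n\ge\lambda$ and $p$ minimizes $f_i$, Lemma 2.1(ii) gives

$$d^2(z_{n,i},p)+d^2(z_{n,i},z_{n,i-1})+2\lambda\big(f_i(z_{n,i})-f_i(p)\big)\le r_n^2 .$$

The first term tends to $r^2$, so lower semi-continuity yields

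$$d^2(u,z_{i-1})+2\lambda\big(f_i(u)-f_i(p)\big)\le0 .$$

Both terms are nonnegative. Hence $u$ minimizes $f_i$ and $z_{i-1}=u$. Descending from $z_m=u$, we find that $u$ minimizes every $f_i$ and that $z_0=u$.

So $u\in\Omega$, and a subsequence of $\{x_n\}$ converges to $u$. By (3.2) with $p=u$, the whole sequence converges to $u$. □

**Remark 3.2.** The proof uses only (2.1), (2.2) and the compactness of closed balls, so it holds in every proper CAT(0) space. Moreover, (3.2) needs only $\lambda_n>0$ and $\alpha_n,\beta_{n,i}\in[0,1]$. Given this, it suffices that the bounds $\lambda_n\ge\lambda$ and $\alpha_n,\beta_{n,i}\in[a,b]$ hold simultaneously for infinitely many $n$, since the subsequence in (I) can be chosen among those $n$.

**Remark 3.3.** Avoiding the comparison of resolvents also closes a gap. Step (V) of the proof in [6] applies the inequality

$$d(S_\mu x,S_\lambda x)\le\frac{\mu-\lambda}{\mu}\,d(x,S_\mu x),\qquad \mu\ge\lambda,$$

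to the product $S_\mu=J^{f_m}_\mu\circ\cdots\circ J^{f_1}_\mu$. This inequality holds for a single resolvent, but it can fail for a product, even when there is a common minimizer. In $\mathbb R^2$, take $f_1(s,t)=5|t|$, $f_2(s,t)=|s-2t|$ and $x=(10,5)$. For $1\le\mu\le2$ we have $J^{f_1}_\mu x=(10,0)$ and $S_\mu x=(10-\mu,2\mu)$. With $\lambda=1$ and $\mu=2$, the left side is $\sqrt5$ and the right side is $\sqrt5/2$.

## 4. Conclusion

Under assumptions (1)–(3), with $\Omega\neq\emptyset$ and averaging parameters in $[a,b]\subset(0,1)$, the convergence of (3.1) follows from two elementary estimates and one extraction of a subsequence. The last limit point lies on the boundary of a ball containing all the others. Reading the iteration backwards from that point shows that the limits coincide and that their common value is both a common fixed point and a common minimizer.

## References

[1] L. Ambrosio, N. Gigli, G. Savaré, Gradient Flows in Metric Spaces and in the Space of Probability Measures, 2nd ed., Birkhäuser, Basel, 2008.

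[2] M. Bačák, The proximal point algorithm in metric spaces, Israel J. Math. 194 (2013) 689-701.

[3] M. Bačák, Convex Analysis and Optimization in Hadamard Spaces, De Gruyter, Berlin, 2014.

[4] M.R. Bridson, A. Haefliger, Metric Spaces of Non-Positive Curvature, Springer, Berlin, 1999.

[5] A. Cegielski, S. Reich, R. Zalas, Regular sequences of quasi-nonexpansive operators and their applications, arXiv:1710.00534.

[6] S.S. Chang, L. Wang, L. Zhao, J. Tang, Common solutions of a finite family of minimization problems and fixed point problems in Hadamard manifolds, Commun. Optim. Theory 2022 (2022) 11.

[7] M. Edelstein, A remark on a theorem of M. A. Krasnoselski, Amer. Math. Monthly 73 (1966) 509-510.

[8] L. Elsner, I. Koltracht, M. Neumann, Convergence of sequential and asynchronous nonlinear paracontractions, Numer. Math. 62 (1992) 305-319.

[9] O.P. Ferreira, P.R. Oliveira, Proximal point algorithm on Riemannian manifolds, Optimization 51 (2002) 257-270.

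[10] T.L. Hicks, J.D. Kubicek, On the Mann iteration process in a Hilbert space, J. Math. Anal. Appl. 59 (1977) 498-504.

[11] M.A.A. Khan, H.A. Maqbool, A multi-step approximant for fixed point problem and convex optimization problem in Hadamard spaces, arXiv:1802.09717.

[12] P.K.F. Kuhfittig, Common fixed points of nonexpansive mappings by iteration, Pacific J. Math. 97 (1981) 137-139.

[13] B. Martinet, Régularisation d'inéquations variationnelles par approximations successives, Rev. Fr. Inform. Rech. Opér. 4 (1970) 154-158.

[14] R.T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976) 877-898.

[15] W. Worapitpong, P. Chaipunya, P. Kumam, S. Termkaew, A product of strongly quasi-nonexpansive mappings in Hadamard spaces, arXiv:2504.21402.
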